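# The Height of Independent Noise Sequences for Stochastic Approximation Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Chong, and Kulkarni showed, under standard assumptions, that a stochastic approximation algorithm whose regression function has a jump of height $r$ at its root converges exactly when the noise satisfies Kushner and Clark's condition with height $r$. We ask how random noise can have a height that is positive and finite. We allow all deterministic step sizes that tend to zero and are not summable.

For independent noise in finite dimension, with no moment assumptions, we prove that the height is at most $r$ if and only if the noise can be clipped to deterministic convex sets so that the part removed has height zero and *every* sequence chosen from the sets has height at most $r$.

We then determine the possible heights of i.i.d. noise with mean zero and essential supremum norm $b\le\infty$. On a separable Hilbert space, nonincreasing steps give height $0$ or $b$, and bounded noise has height $\theta b$, where $\theta$ depends only on the steps. In finite dimension, the set of attainable heights is $\{0,\infty\}$ if the noise is unbounded with a doubling logarithmic tail, and is $[0,b]$ otherwise.

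**Keywords:** stochastic approximation, independent noise, Kushner–Clark condition, height, zero–infinity law

**AMS Classification:** Primary 62L20; Secondary 60F15

## 1 Introduction

Convergence of the algorithm of Robbins and Monro [14] is commonly proved by checking the noise condition of Kushner and Clark [8]. In [7], Kulkarni and Horn show that a condition of this kind is also necessary. In [15], Wang, Chong, and Kulkarni prove the equivalence of four such conditions. Each carries a parameter $r\ge0$, called the height, which matches the jump of the regression function at its root. Every noise sequence therefore has a least height $\rho$, and this is the smallest jump for which the algorithm converges.

That theory treats one sample path at a time. The probabilistic results known to us concern noise that averages out, which is the case $\rho=0$. For sub-Gaussian martingale differences, it suffices that $\sum_n\exp(-\epsilon/a_n)<\infty$ for all $\epsilon>0$, where $a_n$ is the step size [1], [9]. Recently, Nguyen et al. [13] proved convergence under $p$th moment bounds for nonincreasing steps with $\sum a_n^p<\infty$. Regression functions with a jump are studied in [10] and [16], which give rates of convergence for polynomial steps.

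This leaves a question that does not seem to have been raised. *How can random noise have a positive finite height, and which heights occur?* Equivalently, when does a jump at the root rescue an algorithm that would otherwise fail?

One might expect a continuous tradeoff. In the Erdős–Rényi law [3], the largest average over windows of length $c\log n$ moves continuously with $c$ between the mean and the essential supremum, and steps of order $1/\log n$ produce such windows. We show that the height behaves differently. For independent noise in finite dimension, a finite height is always a worst-case bound over deterministic sets, once a part of height zero has been removed (Theorem 1). For i.i.d. noise we obtain a dichotomy for nonincreasing steps (Theorem 2) and an exact formula for bounded noise (Theorem 3). In finite dimension we also find all attainable heights for every law with mean zero (Theorem 4).

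Our main tool is a condition on truncated exponential moments. Its closest antecedents are Nagaev's criterion for the strong law [12], the limsup criteria of Martikainen and Petrov [11], and Frolov's laws for increments [4]. For scalar noise and $r=0$, our condition is a criterion of Nagaev's type. We claim no novelty for that case, or for the familiar threshold $a_n\log n\to0$. The contribution is the description of positive heights.

Let $\mathcal H$ be a separable real Hilbert space and let $f:\mathcal H\to\mathcal H$ be a Borel function. The algorithm is

$$x_{n+1}=x_n-a_nf(x_n)+a_ne_n, \tag{1}$$

where the steps are deterministic and satisfy

$$a_n>0,\qquad a_n\to0,\qquad \sum_n a_n=\infty. \tag{2}$$

The noise conditions ignore finitely many terms, so we assume $a_n\le1$ when discussing them. For $I\subset\mathbb N$, we write $a(I)=\sum_{n\in I}a_n$. When $\mathcal H$ has finite dimension $d$, we fix an orthonormal basis $u_1,\dots,u_d$.

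## 2 Conditions on Independent Noise

We first recall the height, and then introduce two conditions on the distributions of the noise terms.

### 2.1 Height of a sequence

**Definition 1** The *height* of a sequence $e=\{e_n\}$ is

$$\rho(e)=\sup_{T>0}\frac1T\limsup_{n\to\infty}\ \max\Big\{\Big\|\sum_{i=n}^pa_ie_i\Big\|:\ a_n+\dots+a_p\le T\Big\}\in[0,\infty].$$

A sequence of height zero is called *negligible*.

The condition KC($r$) of [15] is the inequality $\rho(e)\le r$. The functional $\rho$ is homogeneous and subadditive. It is at most $\limsup\|e_n\|$, and it vanishes if $\sum a_ne_n$ converges. For independent $e_n$, it is almost surely constant by the zero–one law, and $\rho(e)$ then denotes this constant.

Partition $\mathbb N$ into the blocks

$$B_k=\{n:\ k-1\le a_1+\dots+a_{n-1}<k\},$$

so that $a(B_k)\le2$ and $a(B_k)\to1$. For $0\le r<\infty$, put

$$D_k(e,r)=\max_{I\subset B_k}\Big(\Big\|\sum_{n\in I}a_ne_n\Big\|-r\,a(I)\Big),$$

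where $I$ ranges over intervals, including the empty one. The following lemma is a form of the equivalence, proved in [15], between the conditions of Kushner–Clark and Kulkarni–Horn.

**Lemma 1** *We have $\rho(e)\le r$ if and only if $D_k(e,r)\to0$.*

**Proof:** Suppose $\rho(e)\le r$ and $D_k(e,r)>\epsilon$ along a subsequence, with maximizing intervals $I_k$. We may assume that $a(I_k)\to t$. Then $rt+\epsilon\le rT$ for every $T>t$, which is impossible. The converse holds because an interval with $a(I)\le T$ meets at most $T+2$ blocks. ∎

In particular, finite height implies $a_ne_n\to0$.

### 2.2 Exponential condition

From now on the $e_n$ are independent. We use the following diagonal principle: if $p_k(\epsilon)\ge0$ is summable in $k$ for every $\epsilon>0$, then $p_k(\epsilon_k)$ is summable for some $\epsilon_k\to0$.

Call a positive sequence $\{\lambda_k\}$ *admissible* if

$$\sum_k\exp(-\epsilon\lambda_k)<\infty\qquad\text{for every }\epsilon>0.$$

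Shifts and finite minima of admissible sequences are admissible. By the diagonal principle, if $\{\lambda_k\}$ is admissible, then so is $\{\lambda_k/K_k\}$ for some $K_k\ge2$ with $K_k\to\infty$.

A *truncation* of the noise is a sequence

$$X_n=a_ne_n\min\{1,\delta_n/\|a_ne_n\|\},\qquad\text{where }0<\delta_n\to0\text{ and }\sum_nP(\|a_ne_n\|>\delta_n)<\infty.$$

Almost surely, $X_n=a_ne_n$ for large $n$. If $\rho(e)<\infty$, a truncation exists by the Borel–Cantelli lemma and the diagonal principle. The levels $\delta_n$ may be replaced by any larger sequence tending to zero.

Given a truncation, let $Z_n=X_n-EX_n$, let $X_n'$ be an independent copy of $X_n$, and set

$$\Lambda_n(w)=\log E\exp\langle w,X_n\rangle,\qquad \Lambda_n^0(w)=\log E\exp\langle w,Z_n\rangle,$$

$$\ell_n(w)=\Lambda_n(w)+\Lambda_n(-w)=\log E\cosh\langle w,X_n-X_n'\rangle.$$

Both $\Lambda_n^0$ and $\ell_n$ are nonnegative.

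**Definition 2** The noise satisfies the *exponential condition with height $r$*, or EC($r$), if there are a truncation, an admissible sequence $\{\lambda_k\}$, and numbers $\beta_k\to0$ such that

$$\frac1{\lambda_k}\sum_{n\in I}\Lambda_n(\lambda_kv)\le r\,a(I)+\beta_k \tag{3}$$

for all $k$, all intervals $I\subset B_k$, and all unit vectors $v$.

The function $\lambda\mapsto\Lambda_n(\lambda v)/\lambda$ is nondecreasing on $(0,\infty)$ and is at least $\langle v,EX_n\rangle$. Hence (3) remains true when $\lambda_k$ is decreased. It also implies that, for some constant $\Gamma$,

$$\sum_{n\in B_k}\ell_n(\lambda v)\le\Gamma\lambda\qquad(0<\lambda\le\lambda_k,\ \|v\|=1), \tag{4}$$

and that

$$\rho(\{EX_n/a_n\})\le r. \tag{5}$$

When the $X_n$ are centered, the summands in (3) are nonnegative, so EC($0$) need only be checked for $I=B_k$.

The next proof uses a stopping time iteration in the manner of Hoffmann-Jørgensen [6]. We apply it to the excess over $r\,a(I)$, so that the constants it loses multiply $\beta_k$ and leave $r$ unchanged.

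**Proposition 1** *If $\rho(e)\le r<\infty$, then every truncation satisfies (3) for some admissible $\{\lambda_k\}$ and some $\beta_k\to0$.*

**Proof:** Write $\Delta(I)=\|\sum_{n\in I}X_n\|-r\,a(I)$ and $D_k=\max_{I\subset B_k}\Delta(I)$. The $D_k$ are independent, and they tend to zero almost surely by Lemma 1. By Borel–Cantelli and the diagonal principle, there are $\eta_k\to0$, with $\eta_k\ge\max_{n\in B_k}\delta_n$, such that

$$p_k=P(D_k>\eta_k)+2^{-k}$$

is summable.

Fix $k$ and let $\tau_0=\min B_k-1$. Let $\tau_j$ be the first $n\in B_k$ such that $(\tau_{j-1},n]$ contains an interval with $\Delta>\eta_k$, and let $\tau_j=\infty$ if there is none. Conditioning on $\tau_{j-1}$ and using independence gives $P(\tau_j<\infty)\le p_k^j$.

If $\tau_j=\infty$, deleting $\tau_1,\dots,\tau_{j-1}$ cuts any interval in $B_k$ into at most $j$ intervals, each with $\Delta\le\eta_k$. Each deleted term has norm at most $\eta_k$. Therefore

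$$P(D_k>2j\eta_k)\le p_k^j\qquad(j\ge1).$$

When $p_k\le1/4$, put $\lambda_k=\log(1/p_k)/(4\eta_k)$. Then

$$E\exp(\lambda_kD_k)\le\sum_{j\ge0}p_k^{\,j}\,p_k^{-(j+1)/2}\le2p_k^{-1/2}\le\exp(4\eta_k\lambda_k).$$

Since $\langle v,\sum_{n\in I}X_n\rangle\le r\,a(I)+D_k$, this gives (3) with $\beta_k=4\eta_k$. For the finitely many other $k$, take $\lambda_k=1$ and $\beta_k$ large. Finally, for each $\epsilon>0$ we have $\exp(-\epsilon\lambda_k)=p_k^{\epsilon/(4\eta_k)}\le p_k$ for large $k$, so $\{\lambda_k\}$ is admissible. ∎

Condition (3) tests one direction at a time. Nevertheless, it determines every finite height exactly, even in infinite dimension.

**Proposition 2** *Suppose EC($r$) holds. If $\mathcal H$ is finite dimensional, or if $\rho(e)<\infty$, then $\rho(e)\le r$.*

**Proof:** Fix an interval $I\subset B_k$ and a unit vector $v$. The partial products over $I$ of $\exp(\lambda_k\langle v,X_n\rangle-\Lambda_n(\lambda_kv))$ form a martingale with mean one. By Doob's inequality and (3),

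$$P\Big(\max_{I'}\Big\langle v,\sum_{n\in I'}X_n\Big\rangle>r\,a(I)+\beta_k+\epsilon\Big)\le\exp(-\epsilon\lambda_k), \tag{6}$$

where $I'$ ranges over the initial segments of $I$.

Fix $J\in\mathbb N$. Split $B_k$ into consecutive intervals $I_1,\dots,I_J$ with $a(I_j)\to1/J$ as $k\to\infty$. There is a constant $c$, independent of $J$, such that almost surely, for large $k$,

$$\Big\|\sum_{n\in I}X_n\Big\|\le c/J\qquad\text{for every subinterval $I$ of every }I_j. \tag{7}$$

If $\rho(e)<\infty$, Lemma 1 gives this with $c=\rho(e)+1$. In dimension $d$, apply (6) and Borel–Cantelli to the vectors $\pm u_i$ with $\epsilon=1/(2J)$, and take $c=2\sqrt d\,(r+1)$.

Let $W_j=\sum_{n\in I_j}X_n$. For $i\le j$, let $S_{ij}=W_i+\dots+W_{j-1}$, which is independent of $W_j$. Apply (6) conditionally, in the direction of $S_{ij}$. By Borel–Cantelli, almost surely, for large $k$ and all $i\le j\le J$,

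$$\langle S_{ij},W_j\rangle\le\|S_{ij}\|\big(r\,a(I_j)+J^{-2}\big).$$

The function $\psi(x)=(J^{-1}+\|x\|^2)^{1/2}$ satisfies

$$\psi(x+w)\le\psi(x)+\frac{2\langle x,w\rangle+\|w\|^2}{2\psi(x)}.$$

Together with (7), this yields

$$\psi(S_{ij}+W_j)\le\psi(S_{ij})+r\,a(I_j)+J^{-2}+\tfrac12c^2J^{-3/2}.$$

Any interval in $B_k$ consists of consecutive intervals $I_j$ and at most two pieces covered by (7). Summing the last inequality, we obtain, almost surely,

$$\limsup_kD_k(e,r)\le(1+c^2/2)J^{-1/2}+(1+2c)J^{-1}.$$

Let $J\to\infty$ and apply Lemma 1. ∎

The following estimate will show that terms with moderate $\ell_n$ average out completely.

**Lemma 2** *If $\ell_n(w)\le A$ and $K\ge1$, then $K\Lambda_n^0(w/K)\le K^{-1}\exp(A)\,\ell_n(w)$.*

**Proof:** Let $W=\langle w,Z_n\rangle$, $x=E\exp W$, and $y=E\exp(-W)$. Then $x,y\ge1$ and $xy=\exp\ell_n(w)$. Comparing power series gives

$$\Lambda_n^0(w/K)\le E[\exp(W/K)-1-W/K]\le K^{-2}E[\exp|W|-1-|W|].$$

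The last expectation is at most $x+y-2\le xy-1\le\exp(A)\,\ell_n(w)$. ∎

### 2.3 Clipping condition

**Definition 3** The noise satisfies the *clipping condition with height $r$*, or CL($r$), if there are deterministic nonempty closed convex sets $C_n\subset\mathcal H$, with nearest point projections $\pi_n$, such that:

(a) every sequence $\{g_n\}$ with $g_n\in C_n$ has height at most $r$; and

(b) $\{e_n-\pi_n(e_n)\}$ is almost surely negligible.

No probability enters (a). The clipped noise could be replaced by an adversary's choice from the sets $C_n$, and the bound $r$ would still hold.

## 3 Equivalence and Convergence Theorem

Fix $x^*\in\mathcal H$ and $0\le r<\infty$. We use the following assumptions from [15]:

(A1) $\sup_x\|f(x)\|<\infty$.

(A2) For every $\delta>0$, $\ \inf_{\|x-x^*\|\ge\delta}\langle f(x),x-x^*\rangle/\|x-x^*\|>r$.

(A3) $\lim_{\epsilon\to0}\sup_{\|u\|<\epsilon}\|f(x^*+u)\|\le r$.

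For a deterministic noise sequence, Theorem 1 of [15] gives two implications. If $\rho(e)\le r$, then $x_n\to x^*$ for all $f$ satisfying (A1–A2) and all $x_1$. If $x_n\to x^*$ for some $f$ satisfying (A3) and some $x_1$, then $\rho(e)\le r$.

**Theorem 1** *Consider (1) with steps satisfying (2) and independent noise. The following are equivalent:*

1. *Almost surely, $x_n\to x^*$ for all $f$ satisfying (A1–A2) and all $x_1$.*
2. *For some $f$ satisfying (A3) and some $x_1$, $P(x_n\to x^*)>0$.*
3. *$\rho(e)\le r$.*
4. *$\rho(e)<\infty$ and EC($r$) holds.*

*If $\mathcal H$ is finite dimensional, they are also equivalent to each of:*

5. *EC($r$) holds.*
6. *CL($r$) holds.*

**Proof:** Since the height is almost surely constant, the quoted theorem gives $(1\iff2\iff3)$. Propositions 1 and 2 give $(3\iff4)$ and, in finite dimension, $(3\iff5)$. Subadditivity gives $(6\implies3)$. One implication remains.

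$(\mathbf{5\implies6})$: Take a truncation and $\{\lambda_k\}$ satisfying (3). Choose $K_k\to\infty$ with $\{\lambda_k/K_k\}$ admissible, and put $A_k=\frac12\log K_k$.

We use Hoffman's error bound [5]. For each finite set $V\subset\mathcal H$, there is a constant $H(V)\ge1$ such that every nonempty polyhedron $Q=\{x:\langle v,x\rangle\le c_v,\ v\in V\}$ satisfies

$$\operatorname{dist}(x,Q)\le H(V)\max_{v\in V}(\langle v,x\rangle-c_v)_+\qquad(x\in\mathcal H).$$

The constant does not depend on the numbers $c_v$. Choose finite $\eta_k$-nets $V_k$ of the unit sphere, with $1/2\ge\eta_k\to0$, and write $H_k=H(V_k)$. By refining the nets slowly enough, we arrange that

$$H_k\log(1+|V_k|)=o(A_k). \tag{8}$$

Let

$$G_k=\{n\in B_k:\ \max_j\ell_n(\lambda_ku_j)>A_k\}.$$

By (4), $|G_k|\le d\,\Gamma\lambda_k/A_k$. For $n\in B_k$, define $C_n=Q_n/a_n$, where

$$Q_n=\begin{cases}\{x:\langle v,x\rangle\le\Lambda_n(\lambda_kv)/\lambda_k\text{ for all }v\in V_k\},&n\in G_k,\\[2pt] \{EX_n\},&n\notin G_k.\end{cases}$$

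By Jensen's inequality, $EX_n$ satisfies the inequalities in the first line. Thus every $Q_n$ is nonempty, and all its points satisfy those inequalities.

To prove (a), let $g_n\in C_n$, and let $I\subset B_k$ be an interval. By (3),

$$(1-\eta_k)\Big\|\sum_{n\in I}a_ng_n\Big\|\le\max_{v\in V_k}\sum_{n\in I}\langle v,a_ng_n\rangle\le r\,a(I)+\beta_k.$$

Hence $\rho(g)\le r$ by Lemma 1.

To prove (b), we may replace $a_ne_n$ by $X_n$. We treat the two kinds of indices separately.

(i) For $n\in B_k\setminus G_k$, the part removed from $X_n$ is $Z_n$. For $v=\pm u_j$, Lemma 2 and (4) give

$$\frac{K_k}{\lambda_k}\sum_{n\in B_k\setminus G_k}\Lambda_n^0(\lambda_kv/K_k)\le\frac{\Gamma\exp(A_k)}{K_k}=\Gamma K_k^{-1/2}\to0.$$

Each coordinate of the sequence equal to $Z_n/a_n$ at these indices, and to zero elsewhere, therefore satisfies EC($0$). It is negligible by Proposition 2.

(ii) For $n\in G_k$, the part removed has norm $U_n=\operatorname{dist}(X_n,Q_n)$. Hoffman's bound and Markov's inequality give

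$$P(\lambda_kU_n/H_k>t)\le|V_k|\exp(-t)\qquad(t\ge0).$$

It follows that $E\exp(\lambda_kU_n/(2H_k))\le1+|V_k|$. Fix $\epsilon>0$. By independence and (8), for large $k$,

$$P\Big(\sum_{n\in G_k}U_n>\epsilon\Big)\le\exp\Big(-\frac{\epsilon\lambda_k}{2H_k}+\frac{d\,\Gamma\lambda_k}{A_k}\log(1+|V_k|)\Big)\le\exp\Big(-\frac{\epsilon\lambda_k}{4H_k}\Big).$$

This is summable, since $H_k\le K_k$ for large $k$. Hence $\sum_{n\in G_k}U_n\to0$ almost surely, and this part is negligible as well. ∎

**Remarks**

- The decomposition of the noise in [15] is obtained by running the algorithm, so its $n$th term depends on the entire past. In CL($r$), the $n$th term depends on $e_n$ alone. Moreover, each index is either averaged completely, as in (i), or handled with no use of cancellation, as in (ii).

- Independence cannot be dropped. Let $a_n=1/n$ and $e_n=\zeta(1+\zeta'(-1)^n)$, where $\zeta,\zeta'$ are independent random signs. Every sample path has height $1$. Suppose CL($1$) holds. Adding the two paths with $\zeta=1$ shows that $\{2-\pi_n(2)-\pi_n(0)\}$ is negligible. By (a), $\liminf_k\sum_{n\in B_k}a_n\pi_n(0)\ge1$. The paths with $\zeta=-1$ show that the upper limit of the same sums is at most $-1$, a contradiction.

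- In infinite dimension, statement 5 does not imply statement 3. Take $a_n=1/n$ and $e_n=\pm\sqrt n\,u_n$, with independent symmetric signs and orthonormal $u_n$. For $X_n=a_ne_n$ we have $\sum_{n\in B_k}\Lambda_n(kv)\le k^2/(2\min B_k)$, so EC($0$) holds with $\lambda_k=k$. However, $\|\sum_{n\in I}a_ne_n\|=\sqrt{a(I)}$, so the height is infinite. We do not know whether statement 3 implies statement 6 in infinite dimension.

## 4 The Identically Distributed Case

Let the $e_n$ be independent copies of a random vector $\xi$. Put

$$b=\operatorname{ess\,sup}\|\xi\|,\qquad m_n=E\big[\xi\,\mathbf 1\{a_n\|\xi\|\le1\}\big].$$

We always have $\rho(e)\le b$. For any truncation, $\|EX_n-a_nm_n\|\le P(a_n\|\xi\|>\delta_n)$ once $\delta_n\le1$. These bounds are summable, so

$$\rho(\{e_n-m_n\})=\rho(\{Z_n/a_n\}). \tag{9}$$

### 4.1 Nonincreasing step sizes

**Theorem 2** *Suppose $\{a_n\}$ satisfies (2) and is nonincreasing. Then either $\rho(e)=b$, or $\{e_n-m_n\}$ is almost surely negligible. In particular, if $\xi$ is integrable, then $\rho(e)$ equals $\|E\xi\|$ or $b$.*

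**Proof:** Suppose $r=\rho(e)<b$. Take truncation levels with $\delta_n\ge\sqrt{a_n}$, and replace them by $a_n\max_{i\le n}(\delta_i/a_i)$. The new levels still tend to zero, because $a_n$ decreases to zero. We may thus assume that $\delta_n/a_n$ is nondecreasing and tends to infinity. Let $\{\lambda_k\}$ be given by Proposition 1.

Since $r<b$ and $\mathcal H$ is separable, there are a unit vector $v_0$ and numbers $r'>r$ and $M$ with

$$p=P(\langle v_0,\xi\rangle\ge r',\ \|\xi\|\le M)>0.$$

For large $k$ and $n\in B_k$, we have $\Lambda_n(\lambda_kv_0)\ge\lambda_ka_nr'+\log p$. Taking $I=B_k$ in (3), we find a constant $c$ such that

$$\lambda_k\le c\,|B_k|\qquad\text{for large }k. \tag{10}$$

Let $q_k=2^{-k}+\sum_{i\in B_k}P(a_i\|\xi\|>\delta_i)$ and $\bar\delta_k=\max_{n\in B_k}\delta_n$. For large $k$, set

$$\kappa_k=\min\Big\{\lambda_k,\ \lambda_{k-1},\ \frac{\log(1/q_{k-1})}{2\bar\delta_k}\Big\}.$$

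This sequence is admissible, since $\sum q_k<\infty$ and $\bar\delta_k\to0$.

Fix a unit vector $v$. By (4) and (10), some $i\in B_{k-1}$ has $\ell_i(\kappa_kv)\le c\Gamma$. Let $n\in B_k$. Construct $X_i$ and $X_n$ from the same vector $\xi$, and construct $X_i'$ and $X_n'$ from an independent copy $\xi'$. If $\|\xi\|$ and $\|\xi'\|$ are at most $\delta_i/a_i$, then

$$X_n-X_n'=(a_n/a_i)(X_i-X_i'),\qquad a_n/a_i\le1.$$

Consequently,

$$\exp\ell_n(\kappa_kv)\le\exp\ell_i(\kappa_kv)+2q_{k-1}\exp(2\kappa_k\bar\delta_k)\le\exp(c\Gamma)+2.$$

Choose $K_k\to\infty$ with $\{\kappa_k/K_k\}$ admissible. Lemma 2 and (4) give, uniformly in $v$,

$$\frac{K_k}{\kappa_k}\sum_{n\in B_k}\Lambda_n^0(\kappa_kv/K_k)\le\frac{\Gamma(\exp(c\Gamma)+2)}{K_k}\to0.$$

Thus $\{Z_n/a_n\}$ satisfies EC($0$). Its height is at most $2r$ by (5), so it is negligible by Proposition 2. Now apply (9). If $\xi$ is integrable, then $m_n\to E\xi$, which gives the last assertion. ∎

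### 4.2 Bounded noise

Call a set $G\subset\mathbb N$ *exceptional* if deleting it restores the classical step size condition, that is, if

$$\sum_{n\notin G}\exp(-\epsilon/a_n)<\infty\qquad\text{for every }\epsilon>0.$$

The height $\rho(\mathbf 1_G)$ is the upper local density of $G$ when time is measured by the step sizes. Define

$$\theta=\inf\{\rho(\mathbf 1_G):\ G\text{ is exceptional}\}\in[0,1].$$

This number depends only on $\{a_n\}$.

**Theorem 3** *If $\{a_n\}$ satisfies (2) and $\xi$ is bounded with mean $\mu$, then*

$$\rho(e)=\operatorname{ess\,sup}\|(1-\theta)\mu+\theta\xi\|.$$

*For nonincreasing steps, $\theta=0$ if $a_n\log n\to0$, and $\theta=1$ otherwise.*

**Proof:** Given $G$, let $\sigma_k=\min\{1/a_n:n\in B_k\setminus G\}$, with $\sigma_k=k$ if $B_k\subset G$. Then $G$ is exceptional if and only if $\{\sigma_k\}$ is admissible. One direction is immediate. The other follows by summing over each block the inequality

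$$\exp(-\epsilon/a_n)\le(2a_n/\epsilon)\exp(-\epsilon/(2a_n)).$$

For a unit vector $v$, let $h(v)\in[0,2b]$ be the supremum of $\langle v,z-\mu\rangle$ over $z$ in the support of $\xi$. For $0\le t\le1$,

$$F(t):=\operatorname{ess\,sup}\|(1-t)\mu+t\xi\|=\sup_{\|v\|=1}\big(\langle v,\mu\rangle+t\,h(v)\big).$$

*Upper bound.* Let $G$ be exceptional, let $t=\rho(\mathbf 1_G)$, and put $g_n=\mu+\mathbf 1_G(n)(e_n-\mu)$. Almost surely, for all unit vectors $v$ and intervals $I\subset B_k$,

$$\Big\langle v,\sum_{n\in I}a_ng_n\Big\rangle\le\langle v,\mu\rangle a(I)+h(v)\,a(I\cap G)\le F(t)\,a(I)+2b\,D_k(\mathbf 1_G,t).$$

So $\rho(g)\le F(t)$. Next choose $K_k\to\infty$ with $\lambda_k=\sigma_k/K_k$ admissible. By Hoeffding's lemma,

$$\frac1{\lambda_k}\sum_{n\in B_k\setminus G}\log E\exp(\lambda_ka_n\langle v,\xi-\mu\rangle)\le\frac{\lambda_kb^2}2\sum_{n\in B_k\setminus G}a_n^2\le\frac{b^2}{K_k}.$$

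The bounded sequence $e-g$ thus satisfies EC($0$), and it is negligible by Proposition 2. Hence $\rho(e)\le F(t)$. Since $F$ is continuous, $\rho(e)\le F(\theta)$.

*Lower bound.* Apply Proposition 1 with $r=\rho(e)$ and $X_n=a_ne_n$. Choose $K_k\to\infty$ with $\{\lambda_k/K_k\}$ admissible. Then

$$G=\bigcup_k\{n\in B_k:\lambda_ka_n\ge K_k\}$$

is exceptional. Fix $v$. The quantity $s^{-1}\log E\exp(s\langle v,\xi-\mu\rangle)$ is nonnegative and tends to $h(v)$ as $s\to\infty$. Hence (3) gives

$$\langle v,\mu\rangle a(I)+h(v)\,a(I\cap G)\le r\,a(I)+o(1),$$

uniformly over intervals $I\subset B_k$. Taking $I=B_k$ shows that $r\ge\langle v,\mu\rangle$. Lemma 1 then yields $h(v)\rho(\mathbf 1_G)\le r-\langle v,\mu\rangle$. Since $v$ is arbitrary and $\rho(\mathbf 1_G)\ge\theta$, we obtain $F(\theta)\le r$.

*Nonincreasing steps.* If $a_n\log n\to0$, the empty set is exceptional, so $\theta=0$. Conversely, suppose some exceptional $G$ has $\rho(\mathbf 1_G)<1$. Then $B_k\not\subset G$ for large $k$, and so $a_n\le1/\sigma_k$ on $B_{k+1}$. It follows that the empty set is exceptional. Monotonicity gives $n\exp(-\epsilon/a_n)\to0$ for every $\epsilon>0$, and hence $a_n\log n\to0$. ∎

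### 4.3 The attainable heights

Let $\varphi(x)=-\log P(\|\xi\|>x)$. We say that $\xi$ satisfies the *doubling condition* if

$$b=\infty\qquad\text{and}\qquad\limsup_{x\to\infty}\frac{\varphi(2x)}{\varphi(x)}<\infty. \tag{D}$$

To construct step sizes with a prescribed height, we use the following lemma.

**Lemma 3** *Let $\xi$ be integrable with mean zero, let $\{w_i\}$ satisfy (2), and let $0<c_i\le1$. There are steps $\{a_n\}$ satisfying (2) for which $\rho(e)$ equals the height of $\{c_ie_i\}$ with respect to the steps $\{w_i\}$.*

**Proof:** Replace $w_i$ by one main step $c_iw_i$, followed, if $c_i<1$, by $N_i$ equal auxiliary steps with sum $(1-c_i)w_i$. By the strong law, we can choose $N_i$ so that, with probability at least $1-2^{-i}$, all partial sums of $a_ne_n$ over these auxiliary steps have norm at most $2^{-i}$. Almost surely, the total contribution of auxiliary steps to an interval then tends to zero uniformly as its left endpoint tends to infinity.

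The main steps in an interval $I$ correspond to an interval $I'$ of original indices with $w(I')\le a(I)+o(1)$. Conversely, every $I'$ arises from some $I$ with $a(I)=w(I')$. The noise terms at the main steps are independent copies of $\xi$, so the two heights agree. ∎

**Theorem 4** *Let $\mathcal H$ be finite dimensional.*

1. *If (D) holds, then for every step sequence satisfying (2), either $\rho(e)=\infty$ or $\{e_n-m_n\}$ is almost surely negligible.*
2. *Let $\xi$ be integrable with mean zero. As $\{a_n\}$ ranges over all sequences satisfying (2), the set of values of $\rho(e)$ is $\{0,\infty\}$ if (D) holds, and is $[0,b]$ otherwise.*

**Proof:** *Part 1.* Suppose $\rho(e)<\infty$. Take a truncation $X_n$ with levels $\delta_n\le1$, and a second truncation $\tilde X_n$ with levels $\sqrt{\delta_n}$. Apply Proposition 1 to both, and let $\{\lambda_k\}$ be the minimum of the two admissible sequences. For $n\in B_k$, put

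$$L_n=\sum_{j=1}^d\big(\ell_n(\lambda_ku_j)+\tilde\ell_n(\lambda_ku_j)\big).$$

By (4), after enlarging $\Gamma$, we have $\sum_{n\in B_k}L_n\le\Gamma\lambda_k$.

Choose $M$ with $P(\|\xi\|\le M)\ge1/2$, and fix $R\ge1$. By (D), there is $c=c(R)>0$ such that

$$\varphi(Rx)\le c\,(\varphi(x)+1)\qquad\text{for all }x\ge0.$$

Let $k$ be so large that $R\delta_n\le\sqrt{\delta_n}$ on $B_k$. For $n\in B_k$, write $s=\lambda_ka_n$ and $Y=\lambda_k\|X_n\|$.

Let $0\le y<\lambda_k\delta_n$, so that $P(Y>y)=\exp(-\varphi(y/s))$. Construct $\tilde X_n$ and $\tilde X_n'$ from independent copies $\xi$ and $\xi'$. On the event $\{\|\xi\|>Ry/s,\ \|\xi'\|\le M\}$, some coordinate of $\lambda_k(\tilde X_n-\tilde X_n')$ has modulus at least $(Ry-sM)/\sqrt d$. Therefore

$$d\exp(L_n)\ge\tfrac14\exp\Big(-\varphi(Ry/s)+\frac{Ry-sM}{\sqrt d}\Big).$$

Set

$$\gamma=\frac R{c\sqrt d},\qquad y_n=\frac{sM+\sqrt d\,(L_n+\log4d)}R.$$

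The preceding inequalities give $\varphi(y/s)+1\ge\gamma(y-y_n)$. Since $Y\le\lambda_k\delta_n$, we conclude that

$$P(Y>y_n+t)\le\exp(1-\gamma t)\qquad\text{for all }t\ge0.$$

Hence $E\exp(\gamma(Y-y_n)/2)\le4$. For $K\ge2/\gamma$, Jensen's inequality gives

$$EY\le K\log E\exp(Y/K)\le y_n+3/\gamma.$$

As $\lambda_k\|Z_n\|\le Y+EY$, it follows that

$$K\Lambda_n^0(\lambda_kv/K)\le2y_n+6/\gamma\qquad(\|v\|=1). \tag{11}$$

Choose $K_k\to\infty$ with $\{\lambda_k/K_k\}$ admissible, and fix $A\ge\log4d$. At most $\Gamma\lambda_k/A$ indices in $B_k$ have $L_n>A$. Use (11) for these indices and Lemma 2 for the others. For $v=\pm u_j$ and large $k$, we obtain

$$\frac{K_k}{\lambda_k}\sum_{n\in B_k}\Lambda_n^0(\lambda_kv/K_k)\le\frac{4(M+\sqrt d\,\Gamma)}R+\frac{6\Gamma}{\gamma A}+\frac{\Gamma\exp(A)}{K_k}.$$

The left side does not depend on $A$ or $R$. Let $k\to\infty$, then $A\to\infty$, and then $R\to\infty$. This shows that every coordinate of $\{Z_n/a_n\}$ satisfies EC($0$). Proposition 2 and (9) finish Part 1.

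*Part 2.* The steps $a_n=1/n$ give height zero, as in [2]. Indeed, the sample means $\bar e_n$ tend to zero, and $e_n/n=(\bar e_n-\bar e_{n-1})+\bar e_{n-1}/n$. If $b=\infty$, steps decreasing so slowly that $\sum P(a_n\|\xi\|>1)=\infty$ give infinite height. Under (D) no other value occurs, by Part 1 and the fact that $m_n\to0$.

If (D) fails, there are two cases.

(i) $b<\infty$. By Theorem 3, the steps $w_i=1/\log(i+2)$ give height $b$. Lemma 3 with constant $c_i$ then gives every value in $(0,b]$.

(ii) $b=\infty$. Choose $z_j\ge j$ such that $\varphi_j=\varphi(z_j)$ satisfies

$$\varphi_j\ge1+\log2d,\qquad \varphi(2z_j)\ge4j\varphi_j.$$

For some $v_j\in\{\pm u_1,\dots,\pm u_d\}$,

$$P(\langle v_j,\xi\rangle>z_j/\sqrt d)\ge\frac{\exp(-\varphi_j)}{2d}\ge\exp(-2\varphi_j).$$

Construct $\{w_i\}$ in stages. Stage $j$ consists of $\lceil\exp(2j\varphi_j)\rceil$ groups, each made of $j$ steps of size $1/j$. During stage $j$, put $g_i=e_i/z_j$.

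The probability that $\|g_i\|>2$ for some $i$ in stage $j$ is at most $2j\exp(-2j)$. Thus $\limsup\|g_i\|\le2$ almost surely. On the other hand, each group in stage $j$ has probability at least $\exp(-2j\varphi_j)$ that all its terms satisfy $\langle v_j,g_i\rangle>1/\sqrt d$. By the second Borel–Cantelli lemma, this happens in infinitely many groups.

The height $\rho^*$ of $\{g_i\}$ with respect to $\{w_i\}$ therefore lies in $[1/\sqrt d,\,2]$. Given $t\in(0,\infty)$, apply Lemma 3 with $c_i=\min\{1,t/(\rho^*z_j)\}$ in stage $j$. The resulting height is $t$. ∎

**Remarks**

- Let $f$ satisfy (A1–A3), and let $\xi$ be bounded with mean zero. By Theorems 1 and 3, $P(x_n\to x^*)$ equals $1$ if $r\ge\theta b$ and equals $0$ otherwise. The law of the noise matters only through $b$. For $a_n=c/\log(n+1)$, the critical jump is $b$ for every $c>0$, however rare the largest values of the noise may be.

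- Condition (D) holds for Gaussian, exponential, lognormal, and Pareto tails. For such i.i.d. noise with mean zero in finite dimension, a jump never rescues the algorithm, whatever the steps in (2). If $x_n\to x^*$ with positive probability for one $f$ that is bounded near $x^*$, then $x_n\to x^*$ almost surely for every $f$ satisfying (A1–A2) with $r=0$.

- Condition (D) fails for the symmetric real law with $P(|\xi|>x)=\exp(1-\exp x)$. For this law, nonincreasing steps give only the heights $0$ and $\infty$, while general steps give every height.

## 5 Conclusion

The height introduced in [7] and [15] has a rigid structure when the noise is independent. In finite dimension, noise of finite height splits into a negligible part and a part confined to deterministic sets whose worst case has the same height. For i.i.d. noise with mean zero in finite dimension, a jump at the root can rescue convergence for some step sequence exactly when the noise is nondegenerate and fails the doubling condition. With nonincreasing steps, it can do so only for bounded noise.

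The exponential criterion for finite heights, and Theorems 2 and 3, hold on every separable Hilbert space. We have proved the clipping characterization and Theorem 4 only in finite dimension, and we leave their infinite dimensional forms open.
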